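# Gentleness Properties of Private Quantum Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum measurement on $n$ registers is differentially private if its statistics barely depend on any one register, and gentle if it barely changes the state. Aaronson and Rothblum showed that $\varepsilon$-privacy yields $O(\varepsilon\sqrt n)$-gentleness on product states when the registers are measured separately. They asked whether this extends to arbitrary measurements, and whether the damage done by $k$ measurements grows like $\sqrt k$. We answer both questions. Our tool comes from the stability theory of graph neural networks: we read privacy as a bound on relative perturbations of a matrix, and damage as a spectral filter of that matrix. First, we prove that every measurement that is $\varepsilon$-private on all states is $\varepsilon\sqrt n$-gentle on product states. Second, we prove that $k$ such measurements, chosen adaptively and applied to one product state, are within trace distance $27\varepsilon\sqrt{nk}$ of an experiment that uses a fresh copy each time and causes no damage. Finally, we show that privacy on product states alone, the hypothesis under which the first question was posed, does not suffice.

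## I. Introduction

Measuring a quantum state usually damages it, which limits how many questions can be asked of the same data. The gentle measurement lemma [3] controls the damage when the outcome is almost certain. An analyst who does not know the answer in advance needs a different guarantee.

Aaronson and Rothblum [1] found one in differential privacy [4]. Suppose that $n$ registers are measured separately and that the results are passed to a classical $\varepsilon$-private algorithm. They showed that this procedure can be implemented so that every product state moves by $O(\varepsilon\sqrt n)$, whatever the outcome. Their list of open problems includes the following two.

- **Arbitrary measurements.** Is every measurement that is $\varepsilon$-private on product states $O(\varepsilon\sqrt n)$-gentle on product states? They also propose weaker versions. One restricts to local operations and classical communication (LOCC). Another assumes nearly identical statistics on all product states. A third allows a substitute measurement with similar statistics on product states.
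- **Advanced composition.** Classical privacy loss accumulates like $\sqrt k$ over $k$ rounds [5]. Does damage do the same, at least for the gentle measurements that come from privacy?

A related difficulty arises in graph signal processing. Gama, Bruna and Ribeiro [2] study how a filter $h(S)$ reacts to a *relative* perturbation $ES+SE$ of a matrix $S$. In the eigenbasis of $S$, the entries of $E$ get multiplied by

$$(\lambda_a+\lambda_b)\,\frac{h(\lambda_a)-h(\lambda_b)}{\lambda_a-\lambda_b}. \tag{1}$$

Stability is therefore governed by $\lambda h'(\lambda)$, and it can hold however widely the spectrum is spread. They call filters for which (1) is bounded *integral Lipschitz*. This is the situation of a private measurement. Its matrices can have condition number $e^{n\varepsilon}$, and altering one register changes them by a small relative amount.

We use this idea to prove advanced composition for all measurements that are private on all states, including entangled and adaptively chosen ones (Thm. 3). A single such measurement is $\varepsilon\sqrt n$-gentle for every outcome (Thm. 2). Privacy on product states alone is not enough, and the first question has a negative answer in all of the versions above (Thm. 4). The upper bounds do not depend on the dimensions of the registers.

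Square-root accumulation of damage is known in special cases. The quantum union bound [6], [7] gives it for projective measurements with nearly certain outcomes. Work on shadow tomography [8]–[10] improves on the damage analysis of [1] for particular mechanisms built from single-register observables. Gentleness of measurements on individual registers is studied in [11]. To our knowledge, none of these results covers general private measurements.

Our proofs also borrow from concentration theory for observables that change by a small *absolute* amount when a register is altered. Replacing registers one at a time follows the quantum Marton inequality of [12], and counting excited registers is an Efron–Stein argument [10], [13]. Thm. 2 iterates an operator inequality of Kantorovich type [14]. The counterexamples are instances of data hiding [15].

Sec. II expresses privacy as a relative perturbation (Prop. 1) and proves the filter estimate (Thm. 1). Sec. III states the results on gentleness. Sec. IV gives examples and discusses optimality, and Sec. V concludes. All proofs are in the appendices.

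## II. Stability Properties of Measurement Filters

We consider $n$ finite-dimensional registers. States are compared in the trace distance $d(\rho,\rho')=\frac12\operatorname{tr}|\rho-\rho'|$, which no channel increases. For pure states with unit vectors $\phi,\chi$, it equals $(1-|\langle\phi,\chi\rangle|^2)^{1/2}$.

A *measurement* is a finite family of nonzero matrices $S_y\succeq0$, called effects, with $\sum_yS_y=I$. On input $\rho$, outcome $y$ has probability $p_y=\operatorname{tr}(S_y\rho)$. An *implementation* is a family $K_{yj}$ with $\sum_jK_{yj}^*K_{yj}=S_y$. It leaves the state

$$\rho_y=p_y^{-1}\sum_jK_{yj}\,\rho\,K_{yj}^*.$$

The *square-root implementation* uses the single matrix $S_y^{1/2}$ for outcome $y$. The next two definitions are from [1].

**Definition 1 (Gentleness).** An implementation is *$\alpha$-gentle on product states* if $d(\rho_y,\rho)\le\alpha$ for every $\rho=\rho_1\otimes\cdots\otimes\rho_n$ and every outcome of positive probability.

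**Definition 2 (Privacy).** Two states are neighbors if one is obtained from the other by a channel on a single register. A measurement is *$\varepsilon$-private* if

$$\operatorname{tr}(S_y\rho)\le e^\varepsilon\operatorname{tr}(S_y\rho') \tag{2}$$

for all $y$ and all neighbors $\rho,\rho'$. It is *$\varepsilon$-private on product states* if (2) is required only for neighboring product states.

Separate measurements followed by a classical $\varepsilon$-private algorithm are $\varepsilon$-private in the first sense. Indeed, a channel on one register does not change the joint law of the other readings.

### A. Privacy as a Relative Perturbation

Fix a product state $\rho$. Enlarge each register by a purifying system, on which the effects act as the identity. Then $\rho$ is a marginal of a unit vector $\psi=\psi_1\otimes\cdots\otimes\psi_n$. Define the average over register $i$ by

$$\mathbb E_iA=I_i\otimes\langle\psi_i|A|\psi_i\rangle .$$

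These maps are positive and commute with each other. Their product sends $A$ to $\langle\psi,A\psi\rangle I$. If $B$ acts trivially on register $i$, then $\mathbb E_i(BAB)=B(\mathbb E_iA)B$.

We call an orthogonal projector *local* if it acts on one enlarged register and possibly on an auxiliary system. Effects are extended to the auxiliary system by the identity.

**Proposition 1 (Relative perturbation).** *An $\varepsilon$-private measurement satisfies*

$$e^{-\varepsilon}\,\mathbb E_iS_y\preceq S_y\preceq e^{\varepsilon}\,\mathbb E_iS_y \tag{3}$$

*for all $i$ and $y$. In particular, $S_y\succ0$ and $p_y>0$. If $\varepsilon\le1/2$ and $Q$ is a local projector, then*

$$[Q,S_y]=S_y^{1/2}X_yS_y^{1/2}\qquad\text{with}\qquad\|X_y\|\le2\varepsilon. \tag{4}$$

*Proof.* See Appendix A. ∎

Up to a factor $\mathrm i$, the commutator in (4) is the rate of change of $S_y$ when one register is rotated. It is a relative perturbation in the sense of [2], because $S^{1/2}XS^{1/2}=ES+SE$ for some $E$ with $\|E\|\le\|X\|/2$ (Appendix B).

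### B. Effect of Relative Perturbations on the Damage Filter

If each $S_y^{1/2}$ were the scalar $\sqrt{p_y}$, the measurement would cause no damage. The following filter measures the discrepancy.

**Definition 3 (Damage filter).** For $p>0$, let $h_p(\lambda)=\frac12(\sqrt\lambda-\sqrt p)^2$. The *damage operator* of a measurement at $\rho$ is

$$D=\sum_yh_{p_y}(S_y)=I-\sum_y\sqrt{p_y}\,S_y^{1/2}. \tag{5}$$

The two expressions show that $0\preceq D\preceq I$. We write $\|\phi\|_D=\langle\phi,D\phi\rangle^{1/2}$.

The damage filter obeys $|\lambda h_p'(\lambda)|=(\lambda h_p(\lambda)/2)^{1/2}$. This is a weighted integral Lipschitz condition, whose weight vanishes where the filter does. The general bound in [2] grows with the square root of the matrix size, which is exponential here. For $h_p$, the weighted condition has a matrix version with no such loss.

**Theorem 1 (Filter stability).** *Let $S\succ0$, $p>0$ and $W=S^{1/2}-\sqrt p\,I$. If $[Q,S]=S^{1/2}XS^{1/2}$, then for all vectors $\phi,\chi$,*

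$$|\langle\phi,[Q,h_p(S)]\chi\rangle|\le\frac{\|X\|}2\Big(\|W\phi\|\|S^{1/2}\chi\|+\|S^{1/2}\phi\|\|W\chi\|+\tfrac54\|W\phi\|\|W\chi\|\Big). \tag{6}$$

*Proof.* See Appendix B. ∎

The weights in (6) allow us to sum over any number of outcomes.

**Corollary 1.** *For an $\varepsilon$-private measurement with $\varepsilon\le1/2$ and a local projector $Q$,*

$$|\langle\phi,[Q,D]\chi\rangle|\le3\varepsilon\big(\|\phi\|_D\|\chi\|+\|\phi\|\|\chi\|_D\big). \tag{7}$$

*Proof.* We have $\sum_y\|S_y^{1/2}\phi\|^2=\|\phi\|^2$ and $\sum_y\|W_y\phi\|^2=2\|\phi\|_D^2$. Summing (6), with (4) and Cauchy–Schwarz, bounds the left side of (7) by

$$\varepsilon\big(\sqrt2\,\|\phi\|_D\|\chi\|+\sqrt2\,\|\phi\|\|\chi\|_D+\tfrac52\|\phi\|_D\|\chi\|_D\big).$$

Now use $\|\cdot\|_D\le\|\cdot\|$ and $\sqrt2+\frac54<3$. ∎

## III. Gentleness Properties of Private Measurements

### A. Gentleness of a Single Measurement

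Privacy implies gentleness with no assumption on how the measurement is built.

**Theorem 2 (Gentleness).** *For an $\varepsilon$-private measurement, a product state $\rho$ and any outcome $y$,*

$$\operatorname{tr}(S_y^{1/2}\rho)\ge e^{-n\varepsilon^2/2}\sqrt{p_y}. \tag{8}$$

*Consequently, the square-root implementation is $\alpha$-gentle on product states with*

$$\alpha=\big(1-e^{-n\varepsilon^2}\big)^{1/2}\le\varepsilon\sqrt n.$$

*Proof.* See Appendix C. ∎

### B. Gentleness of Adaptive Sequences

After one measurement the state is generally entangled, so Thm. 2 no longer applies to it. The triangle inequality gives only $k\varepsilon\sqrt n$ for $k$ rounds. To do better, we must control the interference between new damage and earlier damage. This interference is an inner product with $D\psi$.

By (5) and (8),

$$\langle\psi,D\psi\rangle\le1-e^{-n\varepsilon^2/2}\le n\varepsilon^2/2. \tag{9}$$

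On its own, (9) bounds $\|D\psi\|$ only by a multiple of $\varepsilon\sqrt n$. Filter stability improves this to the square of that quantity.

**Proposition 2.** *Every $\varepsilon$-private measurement satisfies $\|D\psi\|\le350\,n\varepsilon^2$.*

*Proof.* See Appendix D. ∎

Consider an analyst who performs $k$ measurements, of which the $t$-th is $\varepsilon_t$-private. Both this measurement and $\varepsilon_t$ may depend on the earlier outcomes. We compare two experiments.

- In the *real* experiment, the square-root implementations are applied in sequence to one copy of $\rho$. The transcript $z=(y_1,\dots,y_k)$ has probability $r(z)$ and leaves the state $\rho_z$.
- In the *ideal* experiment, each measurement receives a fresh copy of $\rho$ and the original is untouched. The transcript has probability $q(z)$.

**Theorem 3 (Advanced composition).** *Let $\rho$ be a product state. Suppose that $n\sum_t\varepsilon_t^2\le a^2$ along every transcript. Then*

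$$d\Big(\sum_zr(z)\,|z\rangle\langle z|\otimes\rho_z,\ \sum_zq(z)\,|z\rangle\langle z|\otimes\rho\Big)\le27a \tag{10}$$

*and*

$$\sum_zr(z)\,d(\rho_z,\rho)^2\le700\,a^2. \tag{11}$$

*In particular, after $k$ adaptively chosen $\varepsilon$-private measurements, the damage is at most $27\varepsilon\sqrt{nk/\delta}$ with probability at least $1-\delta$.*

*Proof.* See Appendix D. ∎

Inequality (11) answers the composition question. Inequality (10) adds that the answers keep their joint accuracy: one product state can stand in for a number of fresh copies of order $1/(n\varepsilon^2)$. Randomized analysts are covered by conditioning on their coins.

### C. Privacy on Product States Only

Inequality (3) is a matrix inequality, so it uses privacy on entangled inputs. This cannot be avoided, even though the conclusions concern only product states. Call a two-outcome measurement a *substitute* for another if their acceptance probabilities differ by at most $1/20$ on every product state.

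**Theorem 4 (Counterexamples).** *There is a constant $c>0$ such that each of the following two-outcome measurements on $n$ qubits exists for infinitely many $n$. Below, $\alpha$ is the gentleness on product states.*

*(i) A projective measurement whose outcome probabilities on any two product states agree within a factor $e^\varepsilon$, where $\varepsilon=3^{1-n/6}$, and all of whose implementations have $\alpha\ge1/10$.*

*(ii) A measurement that is $O(n^{-1}\log n)$-private on product states, such that every implementation of every substitute has $\alpha\ge c$.*

*(iii) An LOCC measurement that is $O(n^{-1}\log n)$-private on product states, such that every implementation of every substitute has $\alpha\ge c\,n^{-3/8}$.*

*Proof.* See Appendix E. ∎

In each case $\alpha/(\varepsilon\sqrt n)\to\infty$, so the first question and its weaker versions have negative answers.

## IV. Discussions

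**The role of relative perturbations.** An absolute estimate on $[Q,S_y]$ involves $\|S_y\|$, which can exceed $p_y$ by a factor $e^{n\varepsilon}$. This factor is huge in the range $1/n\ll\varepsilon\ll1/\sqrt n$, where measurements can be both informative and gentle. In (6), each eigenvalue is charged according to its own size, and $\sum_yS_y=I$ absorbs the total. It also matters that we treat $h_p$ as a whole. The analogous relative bound for the square root alone loses a logarithm of the dimension [16].

**Entangled private measurements.** Let $H$ be a Hamiltonian. Suppose that, for each $i$, there is a Hermitian $H_i$ acting trivially on register $i$ with $\|H-H_i\|\le1$. Normalized spin systems of bounded degree qualify, whether or not their terms commute. Measuring the energy with Cauchy noise of width $w$ gives the effect density

$$S_y=\frac w\pi\big[(H-y)^2+w^2\big]^{-1}.$$

For every $v$, the norms of $(H-y+\mathrm iw)v$ and $(H_i-y+\mathrm iw)v$ agree within a factor $1+1/w$. Hence $S_y$ is within a factor $(1+1/w)^2$ of an effect that ignores register $i$. The measurement is therefore $(4/w)$-private. After grouping the outcomes into finitely many bins, Thm. 3 applies to adaptive sequences of such energy measurements.

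**Optimality of the rate.** Apply $\varepsilon$-private randomized response, in the computational basis, to each qubit of $|+\rangle^{\otimes n}$, and repeat $k$ times. Averaged over outcomes, each round multiplies the off-diagonal entries of each qubit by $1/\cosh(\varepsilon/2)$. The conditional states are pure, so the left side of (11) equals

$$1-\Big(\frac{1+\cosh(\varepsilon/2)^{-k}}2\Big)^n=(1+o(1))\,\frac{a^2}{16}\qquad\text{as }a=\varepsilon\sqrt{nk}\to0.$$

Thus (11) is sharp up to its constant.

**The failure probability.** The factor $\delta^{-1/2}$ cannot be replaced by a power of $\log(1/\delta)$. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, take $\varepsilon=n^{-3/4}$, and start from $|0^n\rangle$. The $\varepsilon$-private measurement $\frac12(I\pm\tanh(\varepsilon/2)\sigma_1^{\otimes n})$ leaves a state proportional to $|0^n\rangle\pm\tanh(\varepsilon/4)|1^n\rangle$.

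Next, accept a basis string of Hamming weight $x$ with probability $(1+e^{-\varepsilon(x-n/2)})^{-1}$. This is also $\varepsilon$-private. Acceptance has probability of order $\varepsilon^2\asymp a^6$ and leaves a state close to $|1^n\rangle$. Almost complete damage therefore occurs with polynomially small probability.

**Separately measured registers.** Remark 1 in Appendix E shows that a counterexample can even be obtained by post-processing fixed, non-projective measurements of the individual qubits. For such measurements, the theorem of [1] has to be read as we stated it, with privacy required of the classical algorithm.

## V. Conclusions

Privacy makes a change to one register a small relative perturbation of every effect. The damage filter is stable under these perturbations, uniformly in the dimension and the number of outcomes. Every private measurement is gentle on product states, and the damage of an adaptive sequence accumulates like the square root of its length. Privacy on product states alone does not give gentleness, even for LOCC measurements or with substitutes allowed. We have not optimized the constants or the power of $\delta$, and we make no claim about the computational cost of the square-root implementation.

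## Appendix A: Privacy as a Relative Perturbation

*Proof of Prop. 1.* Apply (2) to an arbitrary state and its image under the channel that replaces register $i$ by $\rho_i$. The adjoint of this channel sends $S_y$ to $\mathbb E_iS_y$, which gives (3). Iterating (3) over the registers gives

$$e^{-n\varepsilon}p_yI\preceq S_y\preceq e^{n\varepsilon}p_yI.$$

Since $S_y\ne0$, it follows that $p_y>0$ and $S_y\succ0$.

Let $Q$ be local to register $i$, and write $S=S_y$ and $\bar S=\mathbb E_iS$. Then $Q$ commutes with $\bar S$. By (3), $S=\bar S^{1/2}Z\bar S^{1/2}$ with $e^{-\varepsilon}I\preceq Z\preceq e^\varepsilon I$. Therefore $[Q,S]=\bar S^{1/2}[Q,Z]\bar S^{1/2}$, and

$$\|[Q,Z]\|=\big\|[Q-\tfrac12I,\ Z-\cosh(\varepsilon)I]\big\|\le\sinh\varepsilon .$$

Also $\|S^{-1/2}\bar S^{1/2}\|^2\le e^\varepsilon$. So $X=S^{-1/2}[Q,S]S^{-1/2}$ has norm at most $e^\varepsilon\sinh\varepsilon$, which is at most $2\varepsilon$ for $\varepsilon\le1/2$. ∎

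## Appendix B: Stability of the Damage Filter

The following lemma is standard [17].

**Lemma 1.** *For $s_a>0$, multiplying the entries $X_{ab}$ of a matrix by $2\sqrt{s_as_b}/(s_a+s_b)$ does not increase its operator norm.*

*Proof.* Let $A=\operatorname{diag}(s_a)$ and $B_u=(2A)^{1/2}e^{-uA}$. The new matrix is $\int_0^\infty B_uXB_u\,du$, and $\int_0^\infty B_u^2\,du=I$. The claim follows from Cauchy–Schwarz. ∎

Taking the $s_a$ to be the eigenvalues of $S$ proves the bound on $E$ stated after Prop. 1.

*Proof of Thm. 1.* Replacing $S$ by $S/p$ leaves $X$ unchanged, so by homogeneity we may take $p=1$. Work in an eigenbasis of $S$, and put $s=\sqrt{\lambda_a}$ and $t=\sqrt{\lambda_b}$. The hypothesis says that $Q_{ab}(t^2-s^2)=st\,X_{ab}$. Hence the counterpart of (1) is the exact identity

$$2\,[Q,h_1(S)]_{ab}=Q_{ab}(t-s)(s+t-2)=st\Big(1-\frac2{s+t}\Big)X_{ab}. \tag{12}$$

Let $g(s)=(s-1)/(s+1)$. Then

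$$\frac{2\,(1-g(s)g(t))}{s+t}=\frac4{(1+s)(1+t)}=(1-g(s))(1-g(t)).$$

The multiplier in (12) therefore equals

$$sg(s)\cdot t+s\cdot tg(t)-sg(s)\cdot tg(t)-\sqrt s\,g(s)\cdot\frac{2\sqrt{st}}{s+t}\cdot\sqrt t\,g(t). \tag{13}$$

The first three terms multiply $X$ on the left and right by functions of $S$. The fourth does the same after applying the contraction of Lemma 1. Finally,

$$|sg(s)|\le|s-1|,\qquad|\sqrt s\,g(s)|\le\tfrac12|s-1|.$$

The first two terms of (13) thus give the first two terms of (6). The last two give the coefficient $1+\frac14$. ∎

## Appendix C: Gentleness of a Single Measurement

*Proof of Thm. 2.* Put $S^{(0)}=S_y$ and $S^{(i)}=\mathbb E_iS^{(i-1)}$, so that $S^{(n)}=p_yI$. Applying $\mathbb E_{i-1}\cdots\mathbb E_1$ to (3) shows that

$$Z=(S^{(i)})^{-1/2}S^{(i-1)}(S^{(i)})^{-1/2}$$

has spectrum in $[e^{-\varepsilon},e^\varepsilon]$. Hence $Z^{-1}\preceq2\cosh(\varepsilon)I-Z$. Since $S^{(i)}$ acts trivially on register $i$, we have $\mathbb E_iZ=I$. It follows that

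$$\mathbb E_i\big[(S^{(i-1)})^{-1}\big]\preceq(2\cosh\varepsilon-1)\,(S^{(i)})^{-1}\preceq e^{\varepsilon^2}(S^{(i)})^{-1}.$$

Chaining these $n$ inequalities gives $\langle\psi,S_y^{-1}\psi\rangle\le e^{n\varepsilon^2}/p_y$. Jensen's inequality for $x\mapsto x^{-1/2}$ now gives

$$\langle\psi,S_y^{1/2}\psi\rangle\ge\langle\psi,S_y^{-1}\psi\rangle^{-1/2}\ge e^{-n\varepsilon^2/2}\sqrt{p_y},$$

which is (8). The unit vector $S_y^{1/2}\psi/\sqrt{p_y}$ purifies $\rho_y$ and has overlap at least $e^{-n\varepsilon^2/2}$ with $\psi$. Discarding the purifying systems proves the bound on $\alpha$. ∎

## Appendix D: Gentleness of Adaptive Sequences

Let $Q_i$ be the local projector $I-|\psi_i\rangle\langle\psi_i|$ on register $i$. The operator $N=\sum_iQ_i$ counts excited registers, and its kernel is spanned by $\psi$. Let $\mathcal V_w$ be the spectral subspace $\{N\le w\}$. It is invariant under each $Q_i$, and its unit vectors satisfy

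$$\sum_i\|Q_i\phi\|\le\sqrt{nw}. \tag{14}$$

Write $\beta=\varepsilon\sqrt n$. In the next two lemmas, the measurement is $\varepsilon$-private and $\varepsilon\le1/2$.

**Lemma 2.** *For $w\ge1$ and $\phi\in\mathcal V_w$, we have $\|\phi\|_D\le25\beta\sqrt w\,\|\phi\|$.*

*Proof.* Let $\kappa$ be the maximum of $\|\phi\|_D$ over unit vectors in $\mathcal V_w$, and let $\phi$ attain it. Adjoin a second copy of all the registers, with $D$ acting on the first copy. Let $U_i$ swap register $i$ with its copy. The subspace

$$\mathcal L=\{N\otimes I+I\otimes N\le w\}$$

is invariant under every $U_i$. It is contained in $\{N\otimes I\le w\}$, so $\|\xi\|_D\le\kappa\|\xi\|$ for all $\xi\in\mathcal L$.

Set $\xi_0=\phi\otimes\psi\in\mathcal L$ and $\xi_i=U_i\xi_{i-1}$, so that $\xi_n=\psi\otimes\phi$. The projector $\Pi_i=(I-U_i)/2$ is local. Put $\xi^-=\Pi_i\xi_{i-1}$ and $\xi^+=\xi_{i-1}-\xi^-$. Both vectors lie in $\mathcal L$, and $\xi_i=\xi^+-\xi^-$. By (7),

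$$\|\xi_{i-1}\|_D^2-\|\xi_i\|_D^2=4\operatorname{Re}\langle\xi^-,[\Pi_i,D]\xi^+\rangle\le24\varepsilon\kappa\|\xi^-\|.$$

The swaps commute, and $U_i$ fixes $((I-Q_i)\phi)\otimes\psi$. Therefore $\|\xi^-\|=\|\Pi_i\xi_0\|\le\|Q_i\phi\|$. Summing over $i$ and using (9) and (14), we obtain

$$\kappa^2\le\beta^2/2+24\beta\sqrt w\,\kappa.$$

This forces $\kappa\le25\beta\sqrt w$. ∎

**Lemma 3.** $D\preceq(80\beta)^2(N+I)$.

*Proof.* Since $Q_i^2=Q_i$, we have $[Q_i,D]=Q_i[Q_i,D]+[Q_i,D]Q_i$. For unit vectors $\phi,\chi\in\mathcal V_w$, inequalities (7) and (14) and Lemma 2 give

$$|\langle\phi,[N,D]\chi\rangle|\le6\varepsilon\cdot25\beta\sqrt w\,\sum_i\big(\|Q_i\phi\|+\|Q_i\chi\|\big)\le300\beta^2w. \tag{15}$$

For $j\ge0$, let $P_j$ project onto the band $2^j\le N+I<2^{j+1}$, and put $Y_{jl}=P_jDP_l$. Lemma 2 and Cauchy–Schwarz give

$$\|Y_{jl}\|\le1250\beta^2\,2^{(j+l)/2}.$$

Distant bands obey a better bound. Let $j\ge l+2$. We have

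$$(N+I)Y_{jl}=Y_{jl}(N+I)+P_j[N,D]P_l.$$

Applying (15) with $w=2^{j+1}$ yields

$$2^j\|Y_{jl}\|\le2^{j-1}\|Y_{jl}\|+600\beta^22^j.$$

Hence $\|Y_{jl}\|\le1200\beta^2$, and the same holds for $Y_{lj}=Y_{jl}^*$.

Let $M=(N+I)^{-1/2}$. The $(j,l)$ block of $MDM$ has norm at most $2^{-(j+l)/2}\|Y_{jl}\|$. The norm of a Hermitian block matrix is at most its largest row sum of block norms. Therefore

$$\|MDM\|\le\Big(3\cdot1250+1200\sum_{u\ge2}2^{-u/2}\Big)\beta^2\le6400\beta^2.\qquad∎$$

*Proof of Prop. 2.* If $\varepsilon>1/2$, the claim follows from $\|D\|\le1$. Otherwise, keep $M=(N+I)^{-1/2}$. Since $Q_i\psi=0$, we have $Q_iD\psi=[Q_i,D]\psi$. For any unit vector $\phi$, inequalities (7) and (9) and Lemma 3 give

$$|\langle\phi,MQ_iD\psi\rangle|\le3\varepsilon\big(\|M\phi\|_D+\|\psi\|_D\big)\le243\,\varepsilon\beta .$$

Moreover, $I-|\psi\rangle\langle\psi|\preceq2NM^2=2\sum_iQ_iM^2Q_i$. Therefore

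$$\|D\psi\|^2\le\langle\psi,D\psi\rangle^2+2\sum_i\|MQ_iD\psi\|^2\le\big(\tfrac14+2\cdot243^2\big)\beta^4\le(350\beta^2)^2.\qquad∎$$

*Proof of Thm. 3.* For a partial transcript $z=(y_1,\dots,y_t)$, let $\phi_z=S_{y_t}^{1/2}\cdots S_{y_1}^{1/2}\psi$, where each effect belongs to the measurement chosen in that round. Then $r(z)=\|\phi_z\|^2$. Let $D_z$ and $\varepsilon_z$ be the damage operator at $\rho$ and the privacy parameter of the next measurement. Define

$$c_t=\sum_{|z|=t}\sqrt{q(z)}\,\langle\psi,\phi_z\rangle,\qquad c_0=1.$$

Appending an outcome $y$ multiplies $q(z)$ by $p_y$ and $\phi_z$ by $S_y^{1/2}$. By (5),

$$c_t-c_{t+1}=\sum_{|z|=t}\sqrt{q(z)}\,\langle D_z\psi,\phi_z\rangle.$$

Prop. 2 and $\sqrt{qr}\le(q+r)/2$ give

$$|c_t-c_{t+1}|\le175\sum_{|z|=t}\big(q(z)+r(z)\big)\,n\varepsilon_z^2.$$

Summing over $t$ produces the expectations of $n\sum_t\varepsilon_t^2$ under $q$ and under $r$. Each is at most $a^2$, so $|1-c_k|\le350a^2$ and

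$$1-|c_k|^2\le700a^2. \tag{16}$$

The number $c_k$ is the inner product of the unit vectors $\sum_z\sqrt{q(z)}\,|z\rangle\otimes\psi$ and $\sum_z|z\rangle\otimes\phi_z$. Dephasing $z$ and discarding the purifying systems maps them to the two states in (10). Since $\sqrt{700}<27$, inequality (16) proves (10).

Finally, Cauchy–Schwarz gives $|c_k|^2\le\sum_z|\langle\psi,\phi_z\rangle|^2$. Hence

$$\sum_zr(z)\,d(\rho_z,\rho)^2\le\sum_z\big(\|\phi_z\|^2-|\langle\psi,\phi_z\rangle|^2\big)\le1-|c_k|^2.$$

This proves (11). The last claim follows from Markov's inequality. ∎

## Appendix E: Privacy on Product States Only

Let $\tau$ denote the trace, normalized so that $\tau(I)=1$.

**Lemma 4.** *If a measurement on qubits has an implementation that is $\alpha$-gentle on product states, then each of its effects $S$ satisfies $\tau|S-\tau(S)I|\le5\alpha$.*

*Proof.* Let $S=\sum_jK_{yj}^*K_{yj}$ and $\tilde S=\sum_jK_{yj}K_{yj}^*$. The maximally mixed state is a product state, and gentleness on it gives $\tau|\tilde S-\tau(S)I|\le2\alpha$.

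Expand every matrix $K$ of the implementation in Pauli strings, $K=\sum_P\hat K(P)P$. Then $\sum_{K,P}|\hat K(P)|^2=1$. Put each qubit independently in one of the six Pauli eigenstates, chosen uniformly, and call the resulting vector $v$. The numbers $\langle v,Pv\rangle$ are orthogonal random variables. Their second moments are $3^{-|P|}$, where $|P|$ counts the nonidentity factors.

Gentleness implies $\sum_K|\langle v,Kv\rangle|^2\ge1-\alpha$. Put $R_K=K-\tau(K)I$ and average over $v$ to get

$$1-\alpha\le\sum_{K,P}3^{-|P|}|\hat K(P)|^2\le1-\tfrac23\sum_K\tau(R_K^*R_K).$$

Since $K^*K-KK^*=R_K^*R_K-R_KR_K^*$, it follows that

$$\tau|S-\tilde S|\le2\sum_K\tau(R_K^*R_K)\le3\alpha.$$

Adding the two bounds proves the lemma. ∎

*Proof of Thm. 4.* A *block* consists of $m$ triples of qubits. On a block, define

$$T=G^{\otimes m},\qquad G=\tfrac1{\sqrt3}\big(\sigma_1^{\otimes3}+\sigma_2^{\otimes3}+\sigma_3^{\otimes3}\big),\qquad\eta=3^{-m/2}.$$

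The three terms of $G$ anticommute, so $T^2=I$. Also $\tau(T)=0$. Any three Bloch vectors $b,b',b''$ satisfy $|\sum_jb_jb'_jb''_j|\le1$. Hence $|\operatorname{tr}(T\rho)|\le\eta$ on product states.

For $u\in[-1,1]$, put $\omega_u=2^{-3m}(I+u\eta T)$. The states $\omega_{\pm1}$ are mixtures of product states. To prepare them, choose a uniformly random Pauli matrix for each triple, and choose $3m$ uniformly random signs conditioned to have product $\pm1$. Then put each qubit in the corresponding eigenstate. In general,

$$\omega_u=\tfrac{1+u}2\,\omega_1+\tfrac{1-u}2\,\omega_{-1}.$$

For $0<\gamma\le1$, let $\mathcal M_\gamma$ be the measurement with effects $\frac12(I\pm\gamma T)$. Its probabilities on any two product states agree within a factor

$$\frac{1+\gamma\eta}{1-\gamma\eta}\le e^{3\gamma\eta}.$$

By Lemma 4, each of its implementations has $\alpha\ge\gamma/10$. Taking $\gamma=1$ and $n=3m$ proves (i).

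The measurement $\mathcal M_\eta$ is LOCC. To perform it, choose a random Pauli basis for each triple, measure all the qubits, and multiply the results.

*Construction for (ii) and (iii).* Take $\gamma=1$ for (ii) and $\gamma=\eta$ for (iii). Put $\theta=\gamma\eta$ and $L=\theta^{-2}$, which is an integer. Use $2L$ blocks, so that $n=6mL$. Apply $\mathcal M_\gamma$ to each block, obtaining signs $x_l$, and accept with probability $\frac12+\frac14\sin(\frac\theta2\sum_lx_l)$.

On a product state, the signs are independent and their means satisfy $|\mu_l|\le\theta$. The acceptance probability is

$$\frac12+\frac14\operatorname{Im}\prod_{l=1}^{2L}\Big(\cos\frac\theta2+\mathrm i\mu_l\sin\frac\theta2\Big). \tag{17}$$

Changing one qubit changes (17) by at most $\theta^2/4$, and both outcomes have probability at least $1/4$. The measurement is therefore $(1/L)$-private on product states, and $1/L=6m/n=O(n^{-1}\log n)$.

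*Every substitute detects a small bias.* Fix a substitute and an $\alpha$-gentle implementation of it. Let $F(b)$ be its acceptance probability when $b$ uniformly chosen blocks are in state $\omega_1$ and the others are in state $\omega_{-1}$. These inputs are mixtures of product states with $\mu_l=\pm\theta$.

Each factor in (17) has logarithm $-\theta^2/8+\mathrm i\mu_l\theta/2+O(\theta^4)$. So, uniformly in $b$ as $m\to\infty$,

$$\Big|F(b)-\tfrac12-\tfrac14e^{-1/4}\sin(b/L-1)\Big|\le\tfrac1{20}+o(1).$$

We have $\sin(x+1)-\sin x\ge\sin1$ on $[-1,0]$, and $\frac14e^{-1/4}\sin1>0.16$. For large $m$, it follows that

$$F(b+L+1)-F(b)\ge\tfrac1{20},\qquad0\le b<L.$$

Let $B_\pm$ be binomial with $L$ trials and success probabilities $(1\pm\gamma)/2$, coupled so that $B_+\ge B_-$. Then

$$\sum_{j=0}^L\big[F(j+B_+)-F(j+B_-)\big]=\sum_{b=B_-}^{B_+-1}\big[F(b+L+1)-F(b)\big]\ge\frac{B_+-B_-}{20}.$$

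The mean of $B_+-B_-$ is $\gamma L$. Hence some fixed $j\in\{0,\dots,L\}$ satisfies

$$\mathbb E\big[F(j+B_+)-F(j+B_-)\big]\ge\gamma/40. \tag{18}$$

*A very gentle measurement cannot detect this bias.* Define a procedure on $L$ blocks as follows. Append $j$ blocks in state $\omega_1$ and $L-j$ blocks in state $\omega_{-1}$. Permute all the blocks at random, run the substitute, undo the permutation, and discard the appended blocks.

On a product input, this is a mixture of runs on product states. By convexity of the trace distance, the procedure is $\alpha$-gentle on product states. Let $S$ be its acceptance effect, and put $Y=S-\tau(S)I$. Then $\|Y\|\le1$, and Lemma 4 gives

$$\tau(|Y|^{3/2})\le\tau|Y|\le5\alpha.$$

On input $\omega_{\pm\gamma}^{\otimes L}$, the procedure accepts with probability $\mathbb EF(j+B_\pm)$. This probability also equals $\tau(S)+\tau(Yf_\pm)$, where $f_\pm=(I\pm\theta T)^{\otimes L}$. We have $\tau(f_\pm^3)=(1+3\theta^2)^L\le e^3$. Hölder's inequality for the trace and (18) therefore give

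$$\gamma/40\le2e\,(5\alpha)^{2/3}.$$

Thus $\alpha\ge c\gamma^{3/2}$ with $c=1/20000$. For $\gamma=1$, this proves (ii). For $\gamma=\eta$, we have $\gamma^{3/2}=L^{-3/8}\ge n^{-3/8}$, which proves (iii). ∎

**Remark 1.** Measure each qubit of a block in an independent random Pauli basis. Output the product of the results if the bases agree within every triple, and a random sign otherwise. This realizes $\mathcal M_\gamma$ with $\gamma=9^{-m}\eta$. It is $3\gamma\eta$-private on product states, yet every implementation has $\alpha\ge\gamma/10$.

## References

Works other than [2] are cited from memory. No proof above relies on a result quoted from them.

[1] S. Aaronson and G. N. Rothblum, "Gentle measurement of quantum states and differential privacy," in *Proc. STOC*, 2019. Full version: arXiv:1904.08747.

[2] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020. arXiv:1905.04497.

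[3] A. Winter, "Coding theorem and strong converse for quantum channels," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[5] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," in *Proc. FOCS*, 2010.

[6] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, vol. 92, 2015.

[7] R. O'Donnell and R. Venkateswaran, "The quantum union bound made easy," in *Proc. SOSA*, 2022.

[8] C. Bădescu and R. O'Donnell, "Improved quantum data analysis," in *Proc. STOC*, 2021.

[9] P. Sinha, "Dimension independent and computationally efficient shadow tomography," in *Proc. STOC*, 2025.

[10] S. Chen, R. O'Donnell, A. Pelecanos, and J. Wright, "Online shadow tomography matching the classical bounds," preprint, 2026.

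[11] C. Butucea, J. Johannes, and H. Stein, "Sample-optimal learning of quantum states using gentle measurements," preprint, 2025.

[12] G. De Palma, M. Marvian, D. Trevisan, and S. Lloyd, "The quantum Wasserstein distance of order 1," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[13] G. De Palma, M. Fanizza, C. Mowry, and R. O'Donnell, "Non-iid hypothesis testing: from classical to quantum," preprint, 2025.

[14] A. W. Marshall and I. Olkin, "Matrix versions of the Cauchy and Kantorovich inequalities," *Aequationes Math.*, vol. 40, 1990.

[15] D. P. DiVincenzo, D. W. Leung, and B. M. Terhal, "Quantum data hiding," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[16] R. Mathias, "A bound for the matrix square root with application to eigenvector perturbation," *SIAM J. Matrix Anal. Appl.*, vol. 18, 1997.

[17] R. Bhatia, *Positive Definite Matrices*. Princeton Univ. Press, 2007.
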